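# EQUIVALENT KERNELS FOR TENSOR PRODUCT SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The equivalent kernel of a univariate smoothing spline has bounded $L^1$ norm for every design density that is bounded above and below. We study the same question, under the same bounds, for smoothing spline ANOVA models on the cube, with the tensor product Sobolev penalty and smoothing parameter $h$. If the density is Hölder continuous, the $L^1$ norm is at most a power of $\log(1/h)$. For regression functions with bounded mixed derivatives and subexponential noise, the estimator then attains the univariate minimax rate in the sup-norm, up to logarithms, although the covariates may be dependent. If the density is continuous, the norm is at most $h^{-o(1)}$. Without continuity, these conclusions fail in every model with an interaction. A density within $\varepsilon$ of the uniform one can make the norm exceed $h^{-c\varepsilon^2}$, and every nonrandom choice of $h$ then loses a power of the sample size. In the full bivariate model, the order $\varepsilon^2$ of the exponent is sharp.

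## 1. Introduction.

The subject of this paper is the Green's function of the equation

$$(1.1)\qquad h^{2m}Lu+wu=v\quad\text{on }(0,1)^d,\qquad L=\prod_{i=1}^d\big(1+(-1)^m\partial_i^{2m}\big),$$

with natural boundary conditions. Throughout, $m\ge1$ and $d\ge2$ are integers, $0<h\le 1/2$, $\ell=\log(1/h)$, and $w$ is a probability density with

$$(1.2)\qquad 0<w_1\le w\le w_2<\infty .$$

To be precise, let $A$ be the self-adjoint operator on $L^2(0,1)$ defined by the form $\int(uv+u^{(m)}v^{(m)})$ on $W^{m,2}(0,1)$. Its spectrum lies in $[1,\infty)$, and $A1=1$. Then $L=A\otimes\dots\otimes A$. The form of $L$ is

$$a(u,v)=\sum_{\alpha\in\{0,m\}^d}\int\partial^\alpha u\,\partial^\alpha v ,$$

defined on the tensor product $\mathcal H$ of $d$ copies of $W^{m,2}(0,1)$.

*Smoothing spline ANOVA.* Let $P_i$ denote integration over the $i$th variable. A *model* is a collection $\mathcal J$ of subsets of $\{1,\dots,d\}$ which is closed under taking subsets and contains a nonempty set. It determines the projection

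$$(1.3)\qquad \Pi=\sum_{J\in\mathcal J}\ \prod_{i\in J}(\mathcal I-P_i)\prod_{i\notin J}P_i ,$$

which commutes with $L$. The model is *full* if $\Pi$ is the identity $\mathcal I$. It *has an interaction* if it contains a set with two elements. See Wahba [16] and Gu [5].

The data are independent, identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$. Here $X_i$ has density $w$, and $Y_i=f_0(X_i)+D_i$, where for some positive constants $\sigma_0,c,C$,

$$(1.4)\qquad \mathbf E[D_i\mid X_i]=0,\qquad \mathbf E[D_i^2\mid X_i]=\sigma_0^2,\qquad \mathbf E[e^{c|D_i|}\mid X_i]\le C .$$

The regression function belongs to

$$\mathcal F=\big\{f\in\Pi\mathcal H:\ \|\partial^\alpha f\|_\infty\le1\text{ for all }\alpha\in\{0,m\}^d\big\}.$$

The estimator $f^{nh}$ solves

$$(1.5)\qquad \text{minimize}\quad\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}a(f,f)\quad\text{over }f\in\Pi\mathcal H .$$

*The equivalent kernel.* Let $\mathfrak R_{wh}(x,y)$ be the reproducing kernel of $\Pi\mathcal H$ for the inner product

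$$\langle u,v\rangle_{wh}=\int uvw+h^{2m}a(u,v).$$

In the full model, it is the Green's function of (1.1). To first order, $f^{nh}$ is the sum of a centered average of independent terms and the function $(f_0)_h$, where

$$f_h(x)=\int\mathfrak R_{wh}(x,y)f(y)w(y)\,dy .$$

Hilbert space methods handle the random part. The difficulty lies with the two quantities

$$\Lambda(h)=\sup_x\|\mathfrak R_{wh}(x,\cdot)\|_1,\qquad \operatorname{bias}(h)=\sup_{f\in\mathcal F}\|f-f_h\|_\infty .$$

Up to logarithms, the Cauchy–Schwarz inequality bounds them by $h^{-1/2}$ and $h^{m-1/2}$. This gives the uniform rate $n^{-(2m-1)/(4m)}$. The rate to hope for is $n^{-m/(2m+1)}$, whose exponent is optimal even for functions of one variable; see Stone [15].

*Earlier work.* For $d=1$, equivalent kernels were developed by Silverman [14], Messer and Goldstein [9] and Nychka [11], among others. Eggermont and LaRiccia [3] proved that $\Lambda(h)$ is bounded under (1.2) alone, and in [4] they deduced optimal uniform error bounds. Huang [6] proved the corresponding stability for least squares splines, including those on full tensor grids. For pointwise inference with univariate smoothing splines, see Shang and Cheng [13].

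For tensor product ANOVA models, Lin [7] showed under (1.2) that the rate in $L^2$ is the univariate one up to logarithms. Cho and Liu [2] treat inference by means of an eigensystem that splits according to the effects. For additive models, kernel backfitting has a pointwise theory with dependent covariates; see Mammen, Linton and Nielsen [8]. For (1.5) with interactions and a general dependent design, we know of no earlier improvement on the exponents given by Cauchy–Schwarz.

The univariate arguments depend on the kernel being concentrated near $x$. The present kernel is not. Even for $w=1$, it occupies the hyperbolic cross $\prod_i|x_i-y_i|\le h$, whose arms extend across the cube.

We show that continuity of $w$ nevertheless gives the optimal exponent, in every dimension and every model. We also show that (1.2) alone does not. Thus the insensitivity to roughness of the design found in [3] is lost once an interaction is fitted.

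*Remark 1.* The passage to an equation of the second kind is taken from [3], and the linearization in Section 7 is of the type used in [4]. Section 4 adapts the classical freezing of coefficients, in spaces related to the pointwise Hölder classes of Calderón and Zygmund [1]. Section 5 uses a product of Salem and Zygmund [12]. As in the example of Meyers [10] for elliptic equations, a solution is constructed there first, and the coefficient is read off from it.

*Notations.* The $L^2$ norm is $\|\cdot\|$. For a multi-index $k$, we write $|k|=\sum k_i$. Positive constants $c,C$ never depend on $h$, $x$ or $n$.

## 2. The main theorem.

**Main theorem.** *Assume* (1.2). *In every model,*

$$(2.1)\qquad \operatorname{bias}(h)\le C\,(1+\Lambda(h))\,h^m\ell^{d-1}.$$

*Moreover, the following hold, with positive constants $c_1,c_2$ depending only on $m$.*

(a) *If $w$ is Hölder continuous, with any exponent, then $\Lambda(h)\le C\ell^d$. In the full model, $\Lambda(h)\le C\ell^{d-1}$.*

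(b) *If $w$ is continuous on $[0,1]^d$, then $\Lambda(h)\le C_\eta h^{-\eta}$ for every $\eta>0$.*

(c) *Suppose the model has an interaction. For each $0<\varepsilon\le1/2$, there is a density with $|w-1|\le\varepsilon$ such that, for all sufficiently small $h$,*

$$(2.2)\qquad \Lambda(h)\ge h^{-c_1\varepsilon^2},\qquad \operatorname{bias}(h)\ge h^{m-c_1\varepsilon^2}.$$

*For each function $\eta(h)$ tending to $0$ with $h$, there is a continuous positive density for which* (2.2) *holds with $\eta(h)$ in place of $c_1\varepsilon^2$.*

(d) *In the full model with $d=2$, every density with $|w-1|\le\varepsilon\le1/2$ satisfies $\Lambda(h)\le C_\varepsilon h^{-c_2\varepsilon^2}$.*

For $d=2$, the density in (c) is smooth except at one point. The consequences for the estimator are as follows. We do not claim that the powers of the logarithm are optimal.

**Corollary.** *Assume* (1.2) *and* (1.4), *and let $f_0\in\mathcal F$.*

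(i) *Let $h\asymp n^{-1/(2m+1)}$. If $w$ is Hölder continuous, then*

$$\|f^{nh}-f_0\|_\infty=O_P\big(n^{-m/(2m+1)}(\log n)^{2d-1}\big).$$

*If $w$ is continuous on $[0,1]^d$, the error is $O_P(n^{-m/(2m+1)+\eta})$ for every $\eta>0$.*

(ii) *Let $w$ be Hölder continuous and $x\in(0,1)^d$. If $nh^{2m+1}\ell^{4d-2}\to0$ and $nh^2\ell^{3-3d}\to\infty$, then*

$$\frac{\sqrt n\,\big(f^{nh}(x)-f_0(x)\big)}{\sigma_0\,\|\mathfrak R_{wh}(x,\cdot)\|_{L^2(w)}}\longrightarrow N(0,1)\quad\text{in distribution.}$$

(iii) *For the model and density of* (2.2), *there is a $\delta>0$ such that, for large $n$,*

$$\inf_{0<h\le1/2}\ \sup_{f_0\in\mathcal F}\mathbf E\|f^{nh}-f_0\|_\infty^2\ge n^{-2m/(2m+1)+\delta}.$$

In this section, we reduce (2.1), (a) and (b) to three statements, which are proved in Sections 3 and 4. Let $\mathcal R_h$ be the kernel of the full model with $w=1$.

**Theorem 1.** *In every dimension $d\ge1$, we have $\mathcal R_h(x,x)\le Ch^{-1}\ell^{d-1}$. If $p=\prod_i|x_i-y_i|>0$ and $\alpha\in\{0,m\}^d$, then*

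$$(2.3)\qquad |\mathcal R_h(x,y)|+h^m|\partial_y^\alpha\mathcal R_h(x,y)|\le Cp^{-1}\min(p/h,\ h/p)^{1/2}.$$

Splitting each $|x_i-y_i|$ dyadically shows that the integral of the right side over $y$ is at most $C\ell^{d-1}$.

Now put

$$\phi=1-w/w_2,\qquad \lambda=h^{2m}/w_2,\qquad S=S_\lambda=\Pi(\mathcal I+\lambda L)^{-1}.$$

Then $0\le\phi\le1-w_1/w_2<1$. Also $Sg(x)=\int s_xg$, where $s_x=\Pi\mathcal R_{h'}(x,\cdot)$ and $h'=\lambda^{1/(2m)}$. Replacing $h'$ by $h$ in the bounds changes only constants. By the reproducing property, $r_x=w_2\mathfrak R_{wh}(x,\cdot)$ solves

$$(2.4)\qquad r_x-S\phi\,r_x=s_x .$$

We solve (2.4) in norms that describe the behavior of a function near the coordinate hyperplanes through $x$.

**Definition 1.** For $x\in[0,1]$, let $B_k=(0,1)\cap(x-2^{-k},x+2^{-k})$. Let $E_ku$ equal $u$ outside $B_k$, and equal the mean of $u$ over $B_k$ on $B_k$. Put $\Delta_0=E_0$ and $\Delta_k=E_k-E_{k-1}$ for $k\ge1$. For $x\in[0,1]^d$ and a multi-index $k$, let $\Delta_k$ be the tensor product of the operators $\Delta_{k_i}$ centered at the $x_i$. For real $\sigma$, put

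$$\|u\|_{(\sigma)}^2=\sum_k2^{2\sigma|k|}\|\Delta_ku\|^2 .$$

The $\Delta_k$ are mutually orthogonal projections with sum $\mathcal I$, and $\Pi$ is a sum of some of them. In one variable, $\Delta_ku$ vanishes outside $B_{k-1}$ and is constant on $B_k$. For $k\ge1$, it depends only on the restriction of $u$ to $B_{k-1}$, modulo constants. In particular, in $d$ variables,

$$(2.5)\qquad \|\Delta_ku\|_1\le C2^{-|k|/2}\|\Delta_ku\|,\qquad |\Delta_ku(x)|\le C2^{|k|/2}\|\Delta_ku\| .$$

**Lemma 1.** *For $0<\eta<1/2$,*

$$\|s_x\|_{(\eta-1/2)}\le Ch^{-\eta}\ell^{(d-1)/2},\qquad \|s_x\|_{(-1/2)}\le C\ell^{d/2}.$$

*In the full model, every continuous $v$ satisfies*

$$|Sv(x)-v(x)|\le Ch^{\eta}\ell^{(d-1)/2}\|v\|_{(1/2+\eta)}.$$

**Theorem 2.** *Suppose that $w$ is continuous and $0<\sigma<1/2$, or that $w$ is Hölder continuous with exponent $\gamma\in(0,1]$ and $0<\sigma<1/2+\gamma/(2d)$. Then $\phi S_\lambda$ and $(\mathcal I-\phi S_\lambda)^{-1}$ are bounded for the norm $\|\cdot\|_{(\sigma)}$, uniformly in $x$ and $\lambda>0$.*

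*Proof of* (2.1), (a) *and* (b). Let $f\in\mathcal F$ and $e_0=f-Sf$. Since $e_0(x)=\lambda\,a(\mathcal R_{h'}(x,\cdot),f)$, Theorem 1 gives $\|e_0\|_\infty\le Ch^m\ell^{d-1}$. The function $e=f-f_h$ solves $e-S\phi e=e_0$. Hence

$$e(x)=e_0(x)+\int r_x\,\phi\,e_0 ,$$

which proves (2.1).

By Theorem 2 and duality, $(\mathcal I-S\phi)^{-1}$ is uniformly bounded for $\|\cdot\|_{(-\sigma)}$. If $w$ is continuous, then (2.4), (2.5) and Lemma 1 give

$$\|r_x\|_1\le C_\eta\|r_x\|_{(\eta-1/2)}\le C_\eta h^{-\eta}\ell^{(d-1)/2}$$

for every $0<\eta<1/2$. This proves (b).

For (a), fix $0<\eta<\gamma/(2d)$. Sum the first inequality of (2.5) separately over $h2^{|k|}>1$ and over $h2^{|k|}\le1$. Cauchy–Schwarz gives

$$(2.6)\qquad \|u\|_1\le C\ell^{(d-1)/2}\Big[h^\eta\|u\|_{(\eta-1/2)}+\min\big(\ell^{1/2}\|u\|_{(-1/2)},\ h^{-\eta}\|u\|_{(-\eta-1/2)}\big)\Big].$$

Taking $u=r_x$ and the first term of the minimum, we obtain $\|r_x\|_1\le C\ell^d$.

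In the full model, take instead $u=r_x-s_x/(1-\phi(x))$. For $g\in L^2$, the function $v=\phi Sg$ is continuous, and

$$(1-\phi(x))\int g\,(\mathcal I-S\phi)u=\int g\,\big(S\phi s_x-\phi(x)s_x\big)=Sv(x)-v(x).$$

Lemma 1 and Theorem 2 therefore give $\|u\|_{(-\eta-1/2)}\le Ch^\eta\ell^{(d-1)/2}$. As before, $\|u\|_{(\eta-1/2)}\le Ch^{-\eta}\ell^{(d-1)/2}$. So (2.6) yields $\|u\|_1\le C\ell^{d-1}$. By Theorem 1, $\|s_x\|_1$ has the same bound. $\square$

Parts (c) and (d) are proved in Sections 5 and 6, and the corollary in Section 7.

## 3. The kernel for the uniform design.

Put $\vartheta=\pi/(4d)$, and let $\Gamma$ be the boundary of

$$\Sigma=\{z:\ |z|>1/2,\ |\arg z|<\vartheta\}.$$

**Lemma 2.** *For $z\notin\Sigma$, the operator $(z-A)^{-1}$ has a symmetric kernel $g_z$. With $\mu=(1+|z|)^{1/(2m)}$,*

$$|\partial_t^jg_z(s,t)|\le C\mu^{j+1-2m}e^{-c\mu|s-t|},\qquad 0\le j\le m .$$

*Proof.* We use the construction of [9] and [3, Section 3] with a complex parameter. For bounded $z$, the claim holds because $z$ stays away from the spectrum.

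For large $z$, the characteristic roots of $(-1)^mu^{(2m)}=(z-1)u$ are $|z-1|^{1/(2m)}$ times $2m$ equally spaced points of the unit circle. Since $\arg(z-1)$ stays away from $0$, these points stay away from the imaginary axis, with $m$ on each side. The decaying fundamental solution on the line thus has the stated bounds.

At each endpoint, correct the derivatives of orders $m,\dots,2m-1$ with the $m$ exponentials that decay away from that endpoint. After scaling, the resulting linear system is block diagonal up to $O(e^{-c\mu})$, and its blocks are uniformly invertible Vandermonde matrices. The $j$th derivative of the correction is therefore at most $C\mu^{j+1-2m}(e^{-c\mu(s+t)}+e^{-c\mu(2-s-t)})$. $\square$

We shall repeatedly use the bound

$$(3.1)\qquad \int_\Gamma\mu^{\kappa+1-2m}e^{-c\mu t}\,|dz|\le C_\kappa t^{-1-\kappa},\qquad \kappa>-1,\quad 0<t\le1 .$$

*Proof of Theorem 1.* With $F(z)=(1+h^{2m}z_1\cdots z_d)^{-1}$, Cauchy's formula gives

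$$\mathcal R_h(x,y)=(2\pi i)^{-d}\int_{\Gamma^d}F(z)\prod_jg_{z_j}(x_j,y_j)\,dz .$$

Put $\rho=h\mu_1\cdots\mu_d$. On $\Gamma^d$,

$$|F|\le C\min(1,\rho^{-2m}),\qquad |F-1|\le C\min(1,\rho^{2m}).$$

Thus $\mathcal R_h(x,x)\le C\int_{[1,\infty)^d}\min(1,\rho^{-2m})\,d\mu\le Ch^{-1}\ell^{d-1}$.

Let $p>0$. The bound $|F|\le C\rho^{-1/2}$ and (3.1) give $|\mathcal R_h|\le Ch^{-1/2}p^{-1/2}$. For $s\ne t$, Cauchy's theorem outside $\Sigma$ gives $\int_\Gamma g_z(s,t)\,dz=0$. So we may replace $F$ by $F-1$, and then $|F-1|\le C\rho^{1/2}$ gives $|\mathcal R_h|\le Ch^{1/2}p^{-3/2}$.

The derivative $\partial_y^\alpha$ costs at most a factor $(\rho/h)^m$. The two bounds $|F|\le C\rho^{-m\pm1/2}$ now complete the proof of (2.3). $\square$

*Proof of Lemma 1.* Since $\Pi$ is a contraction in all the norms, we may assume that the model is full.

In one variable, $\Delta_k$ is dominated by the positive operator

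$$u\mapsto\mathbf 1_{B_{k-1}\setminus B_k}\,u+C2^k\,\mathbf 1_{B_{k-1}}\int_{B_{k-1}}u .$$

This operator maps $|t-x|^{-1/2}$ to a function with $L^2$ norm at most $C$. As $|s_x|\le Ch^{-1/2}p^{-1/2}$, it follows that

$$(3.2)\qquad \|\Delta_ks_x\|\le Ch^{-1/2}.$$

Next we show that, if $u=\Delta_ku$, then

$$(3.3)\qquad |Su(x)-u(x)|\le Ch^{1/2}2^{|k|}\|u\| .$$

In one variable, write $\Delta_k=\Delta_k'+\Delta_k''$, where $\Delta_k''u$ is the constant function $\Delta_ku(x)$. Then $\Delta'_ku$ vanishes on $B_k$, and

$$\|\Delta_k''u\|\le C2^{k/2}\|u\|,\qquad \big\||t-x|^{-3/4}\Delta_k'u\big\|\le C2^{3k/4}\|u\| .$$

Also, the $L^2$ norm of $|t-x|^{-3/4}$ outside $B_k$ is at most $C2^{k/4}$.

Expand the tensor product as $u=\sum_Ju_J$, where $u_J$ has the factor $\Delta'$ exactly in the variables of $J$. The term $u_\emptyset$ is the constant $u(x)$, and $S$ divides it by $1+\lambda$. For $J\ne\emptyset$, the term $u_J$ depends only on the variables in $J$. Since $A1=1$, the operator $S$ acts on it through the $|J|$-dimensional kernel, which is at most $Ch^{1/2}\prod_{i\in J}|y_i-x_i|^{-3/2}$. Cauchy–Schwarz and the preceding bounds give (3.3).

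Together, (2.5), (3.2) and (3.3) show that

$$\|\Delta_ks_x\|^2\le C2^{|k|}\min\big(1,(h2^{|k|})^{-1}\big),$$

$$|S\Delta_kv(x)-\Delta_kv(x)|^2\le C2^{|k|}\min\big(1,h2^{|k|}\big)\|\Delta_kv\|^2 .$$

At most $(j+1)^{d-1}$ indices have $|k|=j$. For continuous $v$, the sum of $\Delta_kv(x)$ over $\max k_i\le j$ is a local mean of $v$, and so tends to $v(x)$. Summation over $k$ proves all three claims. $\square$

## 4. Freezing one variable at a time.

In this section, we prove Theorem 2. Along an arm of the cross, $w$ is not close to a constant. It is, however, close to a function of fewer variables, and this permits an induction.

For a complex Hilbert space $Y$, let $X^\sigma(Y)$ be the space of $Y$-valued functions on $(0,1)$ with finite norm $\|\cdot\|_{(\sigma)}$. Since $\|\Delta_ku\|\le\|\mathbf 1_{B_{k-1}}u\|$, we have

$$(4.1)\qquad \|u\|_{(\sigma)}\le C\big\||t-x|^{-\sigma}u\big\|,\qquad\sigma>0 .$$

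For $0<\sigma<1/2$, the reverse inequality also holds. It follows from Young's inequality for sequences and the bound

$$\|\mathbf 1_{B_k}\Delta_lu\|\le C\min(1,2^{(l-k)/2})\|\Delta_lu\| .$$

**Lemma 3.** *Let $0<\sigma<1$.*

(a) *Let $F$ be holomorphic near $\overline\Sigma$, with values in the operators on $Y$ and $\|F\|\le1$ on $\overline\Sigma$. Let $G$ be an operator on $Y$ with $\|G\|\le1$, and put $T=F(A)+E_0\otimes G$. Then, for every Lipschitz function $\chi$,*

$$\|Tu\|_{(\sigma)}\le C\|u\|_{(\sigma)},\qquad \|(T\chi-\chi T)u\|_{(\sigma)}\le C\operatorname{Lip}(\chi)\,\|u\| .$$

(b) *Let $\beta\ge0$ and $\sigma<1/2+\beta$. If the operators $\Phi(t)$ on $Y$ depend measurably on $t$ and satisfy $\|\Phi(t)\|\le|t-x|^\beta$, then $\|\Phi u\|_{(\sigma)}\le C\|u\|_{(\sigma)}$.*

*Proof.* (a) The operator $F(A)$ is defined by expansion in eigenfunctions of $A$. So $T$ has norm at most $2$ on $L^2(Y)$, and it maps constants to constants.

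We may replace $F(z)$ by $F(z)/(1+\delta z)$ and let $\delta\downarrow0$ at the end. Then Cauchy's formula, Lemma 2 and (3.1) show that $T$ is an integral operator. Uniformly in $\delta$, its kernel satisfies

$$\|T(s,t)\|\le C|s-t|^{-1},\qquad\|\partial_sT(s,t)\|\le C|s-t|^{-2}.$$

Let $u=\Delta_lu$. On $B_l$, it equals a constant $b$ with $\|b\|\le C2^{l/2}\|u\|$. On $B_{l+1}$, the derivative of $Tu$ equals that of $T(u-b)$, and so has norm at most

$$C\int_{t\notin B_l}\|u(t)-b\|\,|t-x|^{-2}\,dt\le C2^{3l/2}\|u\| .$$

Hence $\|\Delta_kT\Delta_l\|\le C\min(1,2^{-3(k-l)/2})$, and Young's inequality gives the first bound.

For the second, let $\operatorname{Lip}(\chi)=1$. The kernel of $T\chi-\chi T$ is bounded, and its derivative in $s$ is $O(|s-t|^{-1})$. Its values at $s$ and $s'$ therefore differ by at most $C|s-s'|^{1/2}$ in $L^2(dt)$. Thus $v=(T\chi-\chi T)u$ has Hölder norm of order $1/2$ at most $C\|u\|$. So $\|\Delta_kv\|\le C2^{-k}\|u\|$, which suffices since $\sigma<1$.

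(b) Choose $\sigma'\in(0,1/2)$ with $\sigma-\beta\le\sigma'\le\sigma$. Apply (4.1) to $\Phi u$, and then its converse, with $\sigma'$, to $u$. $\square$

*Proof of Theorem 2.* Put $\beta=0$ in the continuous case and $\beta=\gamma/(2d)$ in the Hölder case. For $0\le j\le e\le d$, let $X_{e,j}$ be the Hilbert space of functions of $e$ variables with the norm $\|\cdot\|_{(\sigma)}$ in $j$ of them and the $L^2$ norm in the rest.

*Multipliers.* For $b,b'\ge0$ with $b+b'\le1$, Hölder norms satisfy

$$(4.2)\qquad \|\psi(t,\cdot)-\psi(x_1,\cdot)\|_{C^{b}}\le C|t-x_1|^{b'}\|\psi\|_{C^{b+b'}} .$$

Here order $0$ means the sup-norm and order $1$ the Lipschitz norm. Split $\psi$ into $\psi(x_1,\cdot)$ and the difference in (4.2). By Lemma 3(b) and induction on $j$, multiplication by $\psi$ has norm at most $C\|\psi\|_{C^{j\beta}}$ on $X_{e,j}$.

*The induction.* We prove by induction on $j$ that $S_\lambda$ and $(\mathcal I-\phi S_\lambda)^{-1}$ are bounded on $X_{e,j}$, uniformly over

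- all $e$ with $j\le e\le d$, all choices of the $j$ variables, and all centers $x$;
- all projections (1.3) in $e$ variables, for arbitrary collections $\mathcal J$;
- all functions $\phi$ obtained from the given one by fixing $d-e$ variables;
- all complex $\lambda\neq0$ with $|\arg\lambda|<\pi/2-j\vartheta$.

The case $j=d$, with the multiplier bound, is the theorem. The case $j=0$ holds because $\|S_\lambda\|\le1$ on $L^2$ and $\|\phi\|_\infty<1$. In particular, all inverses below exist on $L^2$.

Let $j\ge1$, and let $y_1$ be one of the $j$ variables. With $Y=X_{e-1,j-1}$, we have

$$X_{e,j}=X^\sigma(Y),\qquad X_{e,j-1}=L^2(Y).$$

Write $\Pi=E_0\otimes\Pi'+(\mathcal I-E_0)\otimes\Pi''$. Let $S'_\lambda$ and $S''_\lambda$ be the smoothers in $e-1$ variables belonging to $\Pi'$ and $\Pi''$. Put $\phi^0=\phi(x_1,\cdot)$ and $F(z)=S''_{\lambda z}$. Expansion in eigenfunctions of $A$ in the variable $y_1$ gives

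$$S_\lambda=F(A)+E_0\otimes\big(S_\lambda'-F(1)\big).$$

In the same way, with $\widetilde F(z)=(\mathcal I-\phi^0S''_{\lambda z})^{-1}$,

$$(\mathcal I-\phi^0S_\lambda)^{-1}=\widetilde F(A)+E_0\otimes\big((\mathcal I-\phi^0S'_\lambda)^{-1}-\widetilde F(1)\big).$$

By the induction hypothesis, $F$ and $\widetilde F$ are uniformly bounded on $Y$ for $z$ near $\overline\Sigma$. They are holomorphic on $L^2$, and $L^2$ is dense in the dual of $Y$, so they are holomorphic on $Y$. By Lemma 3(a), both displayed operators are uniformly bounded on $X_{e,j}$.

Let $\phi^r$ equal $\phi$ where $|y_1-x_1|<r$, and equal $\phi^0$ elsewhere. The multiplier norm of $\phi^r-\phi^0$ on $X_{e,j}$ tends to $0$ uniformly as $r\to0$. In the continuous case, this follows from Lemma 3(b) and uniform continuity. In the Hölder case, use (4.2) with $b=(j-1)\beta$ and $b'=\beta+\gamma/2$, which gives the bound $Cr^{\gamma/2}$. By a Neumann series, we can therefore fix $r>0$ so that $(\mathcal I-\phi^rS_\lambda)^{-1}$ is uniformly bounded on $X_{e,j}$.

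Finally, let $g\in X_{e,j}$ and $u=(\mathcal I-\phi S_\lambda)^{-1}g$. The induction hypothesis for $X_{e,j-1}$ gives $\|u\|_{L^2(Y)}\le C\|g\|_{X_{e,j}}$. Take a Lipschitz cutoff $\chi(y_1)$ that equals $1$ for $|y_1-x_1|\le r/2$ and vanishes for $|y_1-x_1|\ge r$. Then

$$(\mathcal I-\phi^rS_\lambda)(\chi u)=\chi g-\phi^r(S_\lambda\chi-\chi S_\lambda)u .$$

By (4.1), multiplication by $1-\chi$ is bounded from $L^2(Y)$ to $X_{e,j}$. This controls $\chi g$ and $(1-\chi)u$. Lemma 3(a) controls the commutator. Hence $\chi u$ and $(1-\chi)u$ both have norm at most $C\|g\|_{X_{e,j}}$ in $X_{e,j}$. $\square$

## 5. Densities that spread the kernel.

We now prove (c). Most of the work is done in the plane, with coordinates $(s,t)$ and the operator $L_0=\partial_s^{2m}\partial_t^{2m}$. This operator commutes with the dilations $(s,t)\mapsto(\tau s,t/\tau)$.

Informally, a source that oscillates in $t$ at frequency $\omega$ produces a field of width $\omega$ in $s$. A bounded source can contain $K$ lacunary frequencies, each with amplitude $K^{-1/2}$. Its field then has $L^1$ norm of order $K^{1/2}$. A perturbation of size $\varepsilon$ in the density turns this field into a new source. For $K$ a large multiple of $\varepsilon^{-2}$, each repetition doubles the mass.

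**Theorem 3.** *Let $0<\varepsilon\le1/2$. There are a constant $\kappa\ge1$ depending only on $m$, and a number $\tau\ge 2$ with $\log\tau\le C_m\varepsilon^{-2}$, with the following property. For every $N\ge1$, there exist a Schwartz function $u$ and smooth functions $W,f$ such that*

(i) $|W-1|\le\varepsilon$, *and $W-1$ and $f$ have disjoint supports in $[0,\tau^{N+1}]\times[0,1]$;*

(ii) $\|Wu+L_0u\|_1\le1$ *and* $\|u\|_{W^{4m,1}}\le C_\varepsilon\tau^{\kappa N}$;

(iii) $|\partial_s^i\partial_t^jf|\le C_\varepsilon\tau^{(j-i)N}$ *for $i,j\le m$, and* $\int fu\ge c_\varepsilon2^N$.

*Proof.* Constants without a subscript $\varepsilon$ depend only on $m$.

*The free field.* Let $\mathfrak B$ have Fourier transform $(1+\xi^{2m})^{-1}$. It is even, and on $[0,\infty)$ it is a combination of decaying exponentials. Put $\psi(\omega)=|\omega|^{-1}\mathfrak B(1/\omega)$. This function is smooth, vanishes to infinite order at $0$, is analytic elsewhere, and satisfies $\psi^{(j)}(\omega)=O(|\omega|^{-1-j})$.

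Let $\mathcal K_s$ be the Fourier multiplier in $t$ with symbol $|s|^{-1}\psi(\omega/s)$. If $F\in C_c^\infty(\mathbf R^2)$ has mean zero in $t$ for each $s$, then

$$(\mathcal I+L_0)^{-1}F\,(s,\cdot)=\int\mathcal K_{s-s'}F(s',\cdot)\,ds' .$$

Write $\psi=\hat k$, so that $\mathcal K_s$ is convolution with $k(st)$. Plancherel's theorem gives

$$\int(1+|t|)\,|k(t)|\,dt<\infty,\qquad \int k=0,\qquad \|k(\cdot+\delta)-k\|_1\le C|\delta|^{1/2}.$$

The inverse transform of $\omega\psi'(\omega)$ is integrable as well. Consequently,

$$(5.1)\qquad \|\mathcal K_sg\|_\infty\le C\min\big(|s|^{-1}\|g\|_\infty,\ s^{-2}\|g'\|_\infty\big),\qquad \|\partial_s\mathcal K_sg\|_\infty\le Cs^{-2}\|g\|_\infty .$$

If $g$ has mean zero on each interval of a grid of mesh $\delta$, we may subtract from the kernel its mean on each interval. This gives

$$(5.2)\qquad \|\mathcal K_sg\|_\infty\le C(\delta/|s|)^{1/2}\|g\|_\infty .$$

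*The source.* For a large integer $K$, put $q=3^{K+1}$, $Q=q^4$, $\tau=Q^2$, and

$$\Psi^0(t)=\tfrac12\operatorname{Im}\prod_{j=1}^K\big(1+iK^{-1/2}\sin(2\pi3^jt)\big).$$

This function is odd and has period $1$, with $|\Psi^0|\le1$ and $|(\Psi^0)'|\le Cq$. Its coefficient of $\sin(2\pi3^jt)$ is $\frac12K^{-1/2}$. Let

$$\Theta(t)=\int_1^q|\mathcal K_s\Psi^0(t)|\,ds .$$

For $3^j\le s\le3^{j+1}$, bound the $L^1(0,1)$ norm of $\mathcal K_s\Psi^0$ below by its Fourier coefficient at $3^j$. Since $\psi$ vanishes on no interval, this gives $\int_0^1\Theta\ge cK^{1/2}$. Cauchy–Schwarz and Parseval give

$$\int_0^1\Theta^2\le\log q\int_0^\infty\psi(\omega)^2\,\frac{d\omega}{\omega}\le CK .$$

By the Paley–Zygmund inequality, $\Theta\ge cK^{1/2}$ on a fixed proportion of each period.

Put $U(s,\cdot)=\mathcal K_s[\Psi^0(Q\,\cdot)]$, so that $\int_Q^{qQ}|U(s,t)|\,ds=\Theta(Qt)$. Call $I=[i/\tau,(i+1)/\tau]$ a *child* of $[0,1]$ if it contains a point $t_I\in[1/4,3/4]$ with $\Theta(Qt_I)\ge cK^{1/2}$. There are at least $c_0\tau$ children, where $c_0>0$ does not depend on $K$. Put $M=2/c_0$.

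Choose $K$ of order $\varepsilon^{-2}$, so large that $cK^{1/2}\ge2+2M/\varepsilon$. The set where $|U(s,t_I)|\le1/(qQ)$ contributes at most $1$ to $\Theta(Qt_I)$. So for each child there is a function $v_I\in C_c^\infty(Q,qQ)$ with

$$(5.3)\qquad \int v_I=1,\qquad 0\le Mv_I\le\frac\varepsilon2|U(\cdot,t_I)|,\qquad |U(\cdot,t_I)|>\frac1{qQ}\ \text{ on }\operatorname{supp}v_I .$$

By (5.1), $v_I\le C/Q$.

Take $\zeta\in C_c^\infty(0,1)$, symmetric about $1/2$, with $0\le\zeta\le1$ and $\zeta=1$ on $[1/8,7/8]$. Then $\Psi(t)=\zeta(t)\Psi^0(Qt)$ has mean zero. Write $\Psi_I$ and $\zeta_I$ for the affine copies of $\Psi$ and $\zeta$ on an interval $I$.

*Iteration.* Define the children of any interval by affine transport, each carrying the function $v_I$ of its prototype. Let $\mathcal G_b$ be the $b$th generation descending from $[0,1]$. Assign any one of the $v_I$ to $[0,1]$ itself. Put

$$F_b(s,t)=M^b\tau^{1-b}\sum_{I\in\mathcal G_b}v_I(\tau^{1-b}s)\,\Psi_I(t),\qquad u=(\mathcal I+L_0)^{-1}(F_0+\dots+F_N).$$

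The function $F_b$ is smooth and has mean zero in $t$ on every interval of the grid of mesh $\tau^{-b}$. Moreover,

$$(5.4)\qquad \operatorname{supp}F_b\subset\{\tau^b/Q\le s\le\tau^bq/Q\},\qquad |F_b|\le CQ(M/\tau)^b,\qquad |\partial_tF_b|\le CqQ^2M^b .$$

Fix an interval in $\mathcal G_b$, where $0\le b\le N$. Map it to $[0,1]$ by a translation in $t$ and a dilation that commutes with $L_0$, and multiply all functions by $(\tau/M)^b$. Then $F_{b+j}$ becomes a function $\widetilde F_j$ of the same form, satisfying (5.4) with index $j$. Let $\tilde u$ be the transform of $u$. We claim that, for each child $I$ of $[0,1]$,

$$(5.5)\qquad |\tilde u(s,t)-U(s,t_I)|\le\frac1{2qQ},\qquad Q\le s\le qQ,\quad t\in I .$$

For $j\le-1$, we have $s-s'\ge Q/2$ on the support of $\widetilde F_j$. By (5.1) and (5.4), the field of $\widetilde F_j$ at $(s,t)$ is at most $Cq^2Q^{-1}(M\tau)^j$. These terms sum to at most $Cq^2Q^{-3}$.

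For $j\ge1$, apply (5.2) with $\delta=\tau^{-j}$, and integrate $|s-s'|^{-1/2}$ over an interval of length $\tau^jq/Q$. The field of $\widetilde F_j$ is at most $C(qQ)^{1/2}(M/\tau)^j$. These terms sum to at most $Cq^{1/2}Q^{-3/2}$.

For $j=0$, replacing $\mathcal K_{s-s'}$ by $\mathcal K_s$ costs at most $Cq^2Q^{-3}$, by (5.1). The function $\int\widetilde F_0\,ds'$ is bounded by $1$ and equals $\Psi^0(Qt)$ on $[1/8,7/8]$. Since $k$ has a finite first moment, replacing this function by $\Psi^0(Qt)$ everywhere costs at most $CQ^{-2}$. The result is $U(s,t)$, which differs from $U(s,t_I)$ by at most $Cq/\tau$.

The total error is at most $Cq^{1/2}Q^{-3/2}=Cq^{-1/2}(qQ)^{-1}$. This proves (5.5) once $K$ exceeds a constant depending only on $m$.

*Conclusion.* By (5.3) and (5.5), on the support of $F_b$, $1\le b\le N$, the function $u$ does not vanish and $|F_b|\le\varepsilon|u|$. These supports are disjoint. Define

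$$W=1-(F_1+\dots+F_N)/u$$

on them, and $W=1$ elsewhere. Then $W$ is smooth, $|W-1|\le\varepsilon$, and $Wu+L_0u=F_0$, with $\|F_0\|_1\le1$.

The operator $(\mathcal I+L_0)^{-1}$ is continuous on the Schwartz space. Only finitely many functions $v_I$ occur. Hence each Schwartz seminorm of $F_b$ is at most $C_\varepsilon$ times a power of $\tau^b$, with exponent depending only on the seminorm. This proves (ii).

Let $\bar v_I=v_I\operatorname{sign}U(\cdot,t_I)$, which is smooth by (5.3), and put

$$f(s,t)=\sum_{I\in\mathcal G_{N+1}}\bar v_I(\tau^{-N}s)\,\zeta_I(t).$$

Then (i) and the bounds on the derivatives hold. By (5.3) and (5.5) with $b=N$, each term contributes at least $c_\varepsilon(M/\tau)^N$ to $\int fu$. There are at least $(c_0\tau)^{N+1}$ terms, and $Mc_0=2$. $\square$

*Proof of part* (c). We may assume that $\{1,2\}\in\mathcal J$. The density and the test functions will depend only on $(y_1,y_2)$.

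For large integers $\nu$, choose disjoint closed squares of side $4\nu^{-2}$ and center $y^\nu$ that converge to an interior point of $(0,1)^2$. This is possible because $\sum\nu^{-2}<\infty$. On the $\nu$th square, use the coordinates

$$(y_1,y_2)=y^\nu+\nu^{-4}(s,t).$$

Let $N$ be the largest integer with $\tau^{\kappa N}\le\nu$, and take $u,W,f$ from Theorem 3. Put $w=W$ on this square. Outside the squares, put $w=1$, apart from a small smooth bump that makes $\int w=1$.

Let $(\nu+1)^{-8}\le h\le\nu^{-8}$. In the coordinates $(s,t)$, the operator $h^{2m}L$ differs from $L_0$ by an operator of order $4m$ with coefficients $O(1/\nu)$. Let $\chi$ be a cutoff supported inside the square, equal to $1$ for $|s|,|t|\le\nu^2$, with derivatives $O(\nu^{-2})$. For large $\nu$, we have $\chi=1$ on the supports of $W-1$ and $f$. By Theorem 3(ii), the function $g=w\chi u+h^{2m}L(\chi u)$ satisfies

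$$\int|g|\,ds\,dt\le1+C_\varepsilon\tau^{\kappa N}/\nu\le C_\varepsilon .$$

Since $\chi u\in\Pi\mathcal H$ lies in the domain of $L$,

$$\int f_h\,g\,dy=\langle f_h,\chi u\rangle_{wh}=\int f\chi u\,w\,dy=\int fu\,dy .$$

The Jacobian is the same on both sides, so $\|f_h\|_\infty\ge c_\varepsilon2^N$. On the other hand, Theorem 3(iii) gives $\|f\|_\infty\le C_\varepsilon$ and $c_\varepsilon h^mf\in\mathcal F$. Thus, for large $\nu$,

$$\Lambda(h)\ge c_\varepsilon2^N,\qquad\operatorname{bias}(h)\ge c_\varepsilon h^m2^N .$$

Finally, $2^N\ge\frac12\nu^{\log2/(\kappa\log\tau)}\ge c\,h^{-c\varepsilon^2}$. Halving the exponent absorbs the constants and proves (2.2).

This argument used the values of $w$ on the $\nu$th square only, together with $1/2\le w\le3/2$. We may therefore let $\varepsilon=\varepsilon_\nu$ tend to $0$. If it does so slowly enough, then $\nu$ is large enough for $\varepsilon_\nu$, and $c_1\varepsilon_\nu^2\ge\eta(h)$ on the $\nu$th range of $h$. The resulting density is continuous. $\square$

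## 6. Densities near the uniform one.

*Proof of part* (d). Here we take $S=(\mathcal I+h^{2m}L)^{-1}$ and $s_x=\mathcal R_h(x,\cdot)$. Then $r=\mathfrak R_{wh}(x,\cdot)$ solves

$$r=s_x+S(1-w)r .$$

For $i,j\ge0$, let $U_{ij}$ be the set where $2^{-i-1}<|y_1-x_1|\le2^{-i}$ and $2^{-j-1}<|y_2-x_2|\le2^{-j}$. For $0<\eta\le1/4$, define the weight

$$\varpi=\max(h,2^{-i-j})^{1/2-\eta}\quad\text{on }U_{ij}.$$

We claim that

$$(6.1)\qquad \|\varpi Su\|\le C_0\,\eta^{-1/2}\|\varpi u\| ,$$

with $C_0$ depending only on $m$.

First consider one variable, with the weight $\omega(s)=\max(b,|s-x_1|)^{1/2-\eta}$ for any $b\ge0$. Then

$$\omega(s)/\omega(t)\le1+\big(|s-t|/|t-x_1|\big)^{1/2-\eta}.$$

By Lemma 2, for any $\lambda>0$ there is a $\mu\ge1$ such that the kernel of $\omega(\mathcal I+\lambda A)^{-1}\omega^{-1}$ is at most

$$C\mu e^{-c\mu|s-t|}\big(1+(\mu|t-x_1|)^{\eta-1/2}\big).$$

The part with $\mu|t-x_1|\ge1$ is bounded on $L^2$ by Young's inequality. The rest has Hilbert–Schmidt norm at most $C\eta^{-1/2}$. Expanding in eigenfunctions of $A$ in $y_2$, we see that $S$ satisfies (6.1) with $\omega(y_1)$ in place of $\varpi$.

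Now split $S$ into blocks from $U_{i'j'}$ to $U_{ij}$. On three consecutive strips around the $j$th one, $\varpi$ is comparable to a constant multiple of $\omega(y_1)$ with $b=2^jh$. So the sum of the blocks with $|j-j'|\le1$ satisfies (6.1). The same holds for $|i-i'|\le1$. The blocks counted twice form a uniformly bounded operator, since the weight is comparable on them.

By (2.3), each remaining block has Hilbert–Schmidt norm at most

$$C\,2^{-(|i-i'|+|j-j'|)/2}\min(1,h2^{i+j})^{1/2}.$$

The ratio of the weights is at most $\min(1,h2^{i+j})^{-1/2}$. Schur's test completes the proof of (6.1).

Take $\eta=4C_0^2\varepsilon^2$, and suppose this is at most $1/4$. Then (6.1) gives $\|\varpi r\|\le2\|\varpi s_x\|$. Use (2.3) where $2^{-i-j}>h$, and $\|s_x\|^2\le\mathcal R_h(x,x)$ elsewhere. This gives $\|\varpi s_x\|^2\le Ch^{-2\eta}\ell$. Since $\|1/\varpi\|\le C/\eta$, we obtain

$$\|r\|_1\le C\eta^{-1}h^{-\eta}\ell^{1/2}\le C_\varepsilon h^{-2\eta}.$$

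For larger $\varepsilon$, the bound $\|r\|_1\le\|r\|\le Ch^{-1/2}\ell^{1/2}$ suffices, after increasing $c_2$. $\square$

## 7. The spline estimator.

*Proof of the corollary.* Write $R_x=\mathfrak R_{wh}(x,\cdot)$, $f_h=(f_0)_h$ and $V=\ell^{d-1}/h$. We first treat values of $h$ with $V^2/n\to0$.

Theorem 1 and (1.2) give $\|R_x\|_{wh}^2\le CV$, and hence $\|R_x\|_\infty\le CV$. Also $\|f_0-f_h\|_{wh}\le Ch^m$, so $f_0-f_h$ is uniformly bounded. With $Z_i=Y_i-f_h(X_i)$, define

$$\xi=\frac1n\sum_iZ_iR_{X_i}-\mathbf E[Z_1R_{X_1}],\qquad \mathcal E=\frac1n\sum_iR_{X_i}\otimes R_{X_i}-\mathbf E[R_{X_1}\otimes R_{X_1}],$$

where $\mathcal E$ acts on $\Pi\mathcal H$ with the inner product $\langle\cdot,\cdot\rangle_{wh}$. Computing variances in Hilbert space gives

$$\mathbf E\|\xi\|_{wh}^2\le CV/n,\qquad \mathbf E\|\mathcal E\|_{\rm HS}^2\le CV^2/n,\qquad \mathbf E\|\mathcal ER_x\|_{wh}^2\le CV^2/n .$$

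The normal equations read $(\mathcal I+\mathcal E)(f^{nh}-f_h)=\xi$. Therefore

$$(7.1)\qquad f^{nh}(x)-f_h(x)=\xi(x)-\big\langle\mathcal ER_x,(\mathcal I+\mathcal E)^{-1}\xi\big\rangle_{wh}.$$

The last term is $O_P(V^2/n)$ in the sup-norm, and $O_P(V^{3/2}/n)$ at a fixed point.

The summands of $\xi(x)$ have variance and subexponential scale at most $CV$. Apply Bernstein's inequality on a grid of mesh $n^{-C}$. Between grid points, use

$$|\xi(x)-\xi(x')|\le C|x-x'|^{1/2}h^{-m}\|\xi\|_{wh}.$$

We obtain, with constants uniform in $f_0$ and $h$,

$$(7.2)\qquad \|f^{nh}-f_h\|_\infty=O_P\big((V\log n/n)^{1/2}+V^2/n\big).$$

Together with (2.1), (a) and (b), this proves (i).

For (ii), assume that $\{1\}\in\mathcal J$, and let $v$ be a smooth bump in $y_1$ of width $h$ with $v(x)=1$. Then

$$1=\int R_x\,(wv+h^{2m}Lv)\le Ch^{1/2}\|R_x\| ,$$

so $\|R_x\|^2\ge c/h$. Under the stated conditions, the bias and the last term of (7.1) are $o_P((nh)^{-1/2})$. The part of $\xi(x)$ due to $f_0-f_h$ has variance $o(\|R_x\|^2/n)$. What remains is $n^{-1}\sum_iD_iR_x(X_i)$. It satisfies Lyapunov's condition, because $\|R_x\|_\infty=o(\sqrt n\,\|R_x\|)$.

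For (iii), let $\theta=c_1\varepsilon^2$, which we may assume to be less than $1$. Then $\operatorname{bias}(h)\ge ch^{m-\theta}$ for all $h\le1/2$. Indeed, for $h$ away from $0$, take $f=1$; the identity $\langle1-f_h,1\rangle_{wh}=h^{2m}$ gives $\operatorname{bias}(h)\ge h^{2m}/2$.

Put $h_1=n^{-1/(2m+1)-\kappa}$, with $\kappa>0$ small. For $h\ge h_1$, the bound in (7.2) is $o(n^{-m/(2m+1)+3\kappa})$. If $(m+4)\kappa\le\theta/(2m+1)$, the bias is at least $c\,n^{-m/(2m+1)+4\kappa}$. This settles the case $h\ge h_1$.

For $h\le h_1$, let $H_h$ be the hat matrix. The conditional variance at the design points gives

$$\mathbf E\big[\|f^{nh}-f_0\|_\infty^2\mid X_1,\dots,X_n\big]\ge\frac{\sigma_0^2}n\operatorname{tr}H_h^2\ge\frac{\sigma_0^2}n\operatorname{tr}H_{h_1}^2 ,$$

since the eigenvalues of $H_h$ increase as $h$ decreases.

Consider the span of the eigenfunctions of $A$ in the variable $y_1$ with eigenvalues at most $h_1^{-2m}$. It has dimension at least $c/h_1$, and on it $\int u^2w\ge\frac13\|u\|_{wh_1}^2$. With probability tending to $1$, we have $\|\mathcal E\|\le1/6$ at $h=h_1$. On that event, every $u$ in the span satisfies

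$$\frac1n\sum_iu(X_i)^2\ge\frac16h_1^{2m}a(u,u).$$

By the minimax principle, $H_{h_1}$ then has at least $c/h_1$ eigenvalues that are at least $1/7$. The risk is therefore at least $c/(nh_1)=c\,n^{-2m/(2m+1)+\kappa}$. Any $0<\delta<\kappa$ proves (iii). $\square$

## REFERENCES

1. A.P. Calderón and A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math. **20** (1961), 171–225.
2. Y. Cho and M. Liu, *Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space*, arXiv:2602.02753, 2026.
3. P.P.B. Eggermont and V.N. LaRiccia, *Equivalent kernels for smoothing splines*, J. Integral Equations Appl. **18** (2006), 197–225.
4. ———, *Uniform error bounds for smoothing splines*, in *High dimensional probability*, IMS Lecture Notes Monogr. Ser. **51** (2006), 220–237.
5. C. Gu, *Smoothing spline ANOVA models*, 2nd ed., Springer, New York, 2013.
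6. J.Z. Huang, *Local asymptotics for polynomial spline regression*, Ann. Statist. **31** (2003), 1600–1635.
7. Y. Lin, *Tensor product space ANOVA models*, Ann. Statist. **28** (2000), 734–755.
8. E. Mammen, O. Linton and J. Nielsen, *The existence and asymptotic properties of a backfitting projection algorithm under weak conditions*, Ann. Statist. **27** (1999), 1443–1490.
9. K. Messer and L. Goldstein, *A new class of kernels for nonparametric curve estimation*, Ann. Statist. **21** (1993), 179–195.
10. N.G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa **17** (1963), 189–206.
11. D. Nychka, *Splines as local smoothers*, Ann. Statist. **23** (1995), 1175–1197.
12. R. Salem and A. Zygmund, *On lacunary trigonometric series*, Proc. Nat. Acad. Sci. U.S.A. **33** (1947), 333–338.
13. Z. Shang and G. Cheng, *Local and global asymptotic inference in smoothing spline models*, Ann. Statist. **41** (2013), 2608–2638.
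14. B.W. Silverman, *Spline smoothing: The equivalent variable kernel method*, Ann. Statist. **12** (1984), 898–916.
15. C.J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. **10** (1982), 1040–1053.
16. G. Wahba, *Spline models for observational data*, SIAM, Philadelphia, 1990.
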